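# A Diversion Threshold for Stable Cooperation in Two-Echelon Supply Networks with Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profit of an alliance in a supply chain depends on how its rivals organize. We study the resulting partition form game with any number of suppliers and manufacturers, under Stackelberg pricing and pessimal anticipation. Demand is linear, with symmetric cross-price effects between substitutes. Wholesale prices are product-specific, alliances keep all their products, and there are no fixed costs.

Let $\beta$ and $\delta$ be the diversion ratios from a product to rival manufacturers and to rival suppliers. In every network, no partition is stable if the profit-weighted mean of $2\beta+3\delta$ exceeds one. We prove a converse for two classes: networks in which each manufacturer has one supplier, and 'interlocked' networks, which include symmetric all-to-all trade. In these classes, if all products have the same two ratios, a stable arrangement exists **if and only if $2\beta+3\delta\le1$**. For unequal ratios we give sufficient conditions with explicit stable payoffs. We also give an exact criterion when one echelon has a single firm.

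## 1 Introduction

Firms in a supply chain (SC) can cooperate vertically, which removes double marginalization, or horizontally, which softens price competition. The grand coalition (GC) of all firms does both. It survives only if its profit can be divided so that no group prefers to leave, and the profit of a departing group depends on how the remaining firms regroup.

Wadhwa, Walunj and Kavitha (2024) formulated this as a partition form game for one supplier and two manufacturers. In a limiting regime of essential and highly substitutable products, they found that the GC is unstable, and that no partition is stable when the manufacturers have comparable strength. They closed by asking about loyal customers and about competition at both echelons.

We address these questions for any number of firms, using their order of moves and their notion of stability. Our market model differs from theirs in three ways:

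- Cooperating manufacturers keep their separate products and costs.
- Wholesale prices may differ across products.
- There are no fixed costs or exit decisions.

The GC therefore always maximizes total profit, and instability cannot be attributed to a loss of product variety.

The main finding is that stability is governed by the index $2\beta+3\delta$, built from the diversion ratios at the two echelons. If its weighted mean exceeds one, nothing is stable. If it is at most one for every product, the GC is stable in interlocked networks. In single-sourcing networks we need one more condition, which is automatic if $\delta$ is the same for all products or if the index never exceeds $8/9$.

For symmetric products with substitutability $\varepsilon$, the exact thresholds are $1/2$ for a common supplier, $1/3$ for a common manufacturer, and $1/5$ for separate competing chains. None depends on the number of competitors.

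Instability follows from a short computation. The difficulty lies in proving stability, because a departing coalition may sell in-house, supply some rivals and buy from others, all at once. We bound the worth of every such coalition by accounting separately for each pair of substitute products.

Section 2 describes the model and Section 3 a benchmark. Section 4 defines stability and treats a one-firm echelon. Sections 5 and 6 treat competition at both echelons. The longer proofs are in the Appendices.

**Literature Survey:** The closest work is Wadhwa et al. (2024). Wadhwa and Kavitha (2026) extend its analysis of the vertical merger, again with three firms, and identify the worths under partial integration as the main obstacle to further stability results.

Guardiola et al. (2023) allow many suppliers and retailers and show that the core is never empty, but their retailers do not compete. Kumoi and Matsubayashi (2014) study stable integration in a serial chain. Nagarajan and Sošić (2007) study farsighted alliances within one echelon. Gabszewicz and Zanaj (2015) find that the unanimous agreement is always stable in successive Cournot oligopolies, under a different stability notion.

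Our pricing game belongs to the family studied by McGuire and Staelin (1983), Choi (1991) and Federgruen and Hu (2016). Diversion ratios come from merger analysis (e.g., Jaffe and Weyl, 2013). Bounding core payoffs by marginal contributions is standard. The idea that outsiders deter a deviation by splitting up follows Chander and Tulkens (1997). We know of no earlier stability threshold for this game with arbitrarily many competitors at both echelons.

## 2 Model

### 2.1 Coalitions and Partitions

The finite set $\mathcal N$ of firms consists of suppliers and manufacturers. Each product in a finite set $J$ has one supplier and one manufacturer, and $J_i$ is the set of products of firm $i$. A *link* is the set of products shared by a given supplier and a given manufacturer. The network is *single-sourcing* if every manufacturer has only one supplier.

The firms operate in a partition $\mathcal P$ of $\mathcal N$. Any coalition $C$ divides the products into four classes:

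| | manufacturer in $C$ | manufacturer outside $C$ |
|---|---|---|
| supplier in $C$ | $I$ (in-house) | $W$ (wholesaled) |
| supplier outside $C$ | $R$ (retailed) | $Z$ |

We write $A=I\cup W$, $O=R\cup Z$ and $T=J\setminus Z$.

### 2.2 Market Segmentation

Let $p_e$ be the retail price of product $e$ minus its total unit cost, which is constant. The demand vector is
$$D=2x-Bp .$$

**A.1** The vector $x$ is positive. The matrix $B$ is symmetric and positive definite, with non-positive off-diagonal entries.

We assume A.1 throughout. We use the affine formula at all real prices, so truncation of demand at zero is not modelled. All demands are positive in the equilibria used to prove Theorems 1–3.

A matrix with the properties in A.1 has an entrywise non-negative inverse (Berman and Plemmons, 1994). By the resolvent identity, replacing such a matrix by a block-diagonal part can only lower the entries of its inverse.

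The GC sets $p=B^{-1}x>0$. We choose the unit of each product so that this margin is one, which leaves all profits unchanged. Thus
$$B\mathbf 1=x,$$
and $x_e$ is the GC's profit from product $e$.

For a vector $a$ and $X\subseteq J$, let $a_X$ be its restriction to $X$, extended by zero, and let $a(X)=\sum_{e\in X}a_e$. For a matrix $E$, let $E(X,Y)=\sum_{e\in X,j\in Y}E_{ej}$. The principal submatrix of $B$ on $X$ is $B_X$, and $B_X^{-1}a$ means $B_X^{-1}a_X$. Put
$$\langle a,a'\rangle=a^\top Ba',\qquad |a|^2=\langle a,a\rangle,\qquad P_Xa=B_X^{-1}(Ba)_X .$$
Then $P_X$ is the orthogonal projection onto the vectors supported on $X$.

Let $E_{ej}=-B_{ej}$ for $e\ne j$, and $E_{ee}=0$. Let $F$ keep the entries of $E$ between products of different suppliers, and let $G$ keep those between products of different manufacturers. The matrices $B+F$ and $B+G$ are block diagonal. The *diversion ratios* and the *index* are
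$$\beta=(B+G)^{-1}G\mathbf 1,\qquad \delta=(B+F)^{-1}F\mathbf 1,\qquad \Lambda=2\beta+3\delta .$$

To interpret them, suppose the manufacturer of $e$ reprices so as to sell one unit less of $e$ and the same amount of its other products. Then $\beta_e$ is the total of the sales gained by rival manufacturers. The ratio $\delta_e$ has the same meaning with products grouped by supplier. Note that
$$\mathbf 1-\beta=(B+G)^{-1}x>0,\qquad w:=\mathbf 1-\delta=(B+F)^{-1}x>0. \tag{1}$$

**Lemma 1.** *On any $X\subseteq J$:*

*(a) $B_X^{-1}E\mathbf 1_{X^c}=\mathbf 1-P_X\mathbf 1\le\mathbf 1$;*

*(b) $B_X^{-1}F\mathbf 1_{X^c}\le\delta$ and $B_X^{-1}G\mathbf 1_{X^c}\le\beta$.*

*Further, $\delta\le\beta$ under single-sourcing.*

*Proof.* Part (a) follows from $B\mathbf 1=x>0$. For (b), we have $B\delta=Fw$. Hence, on $X$,
$$B_X\delta_X=Fw+E\delta_{X^c}\ge F\mathbf 1_{X^c}.$$
The argument for $\beta$ is the same. Under single-sourcing, $B+G$ is a block-diagonal part of $B+F$, so (1) gives $\delta\le\beta$. ∎

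### 2.3 Actions and the Utilities

In the first stage, every coalition prices the products of its suppliers. It quotes a retail price for each in-house product and a wholesale price for each of the others. In the second stage, these prices are observed, and every coalition sets the retail prices of the products for which it buys from outside.

Thus $C$ chooses its margin vector $c^C$ on its set $A=A_C$ in the first stage, and on $R=R_C$ in the second. The total margin is $p=\sum_Cc^C$, and the utility of $C$ is
$$(c^C)^\top D=\langle c^C,\,2\mathbf 1-p\rangle .$$

**Lemma 2.** *Every partition has a unique pure subgame-perfect equilibrium, characterized by first-order conditions. The second-stage conditions are*
$$P_{R_C}(2\mathbf 1-p-c^C)=0. \tag{2}$$
*With $\Gamma=(\mathrm{Id}+\sum_{C'}P_{R_{C'}})^{-1}$, the first-stage condition of a coalition with $R_C=\emptyset$ is*
$$D=B\Gamma c^C\quad\text{on }A_C. \tag{3}$$

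*Proof.* Write $c^C=a^C+d^C$ for the margins of the two stages. By strict concavity, the second-stage conditions are (2), that is, $d^C=P_{R_C}(2\mathbf 1-p-a^C)$. Summing over $C$ determines $p$, because $\Gamma$ exists. This then determines every $d^C$ as an affine function of the first-stage margins.

Now change $a^C$ alone, and let $\dot c,\dot p$ be the resulting changes in $c^C,p$. The other coalitions' conditions give
$$\dot c=\Big(\mathrm{Id}+\sum_{C'\ne C}P_{R_{C'}}\Big)\dot p .$$
Since $\dot c\neq0$, the quadratic term $-\langle\dot c,\dot p\rangle$ of the utility is negative. So first-stage utilities are strictly concave, and equilibria are the solutions of a square linear system. If $R_C=\emptyset$, then $\dot p=\Gamma\dot c$, which gives (3).

The associated homogeneous system describes the same game with $2\mathbf 1$ replaced by $0$. In that game, choosing $a^C=0$ yields $|d^C|^2\ge0$, while the utilities sum to $-|p|^2$. All equilibrium utilities therefore vanish, and strict concavity forces every $a^C=0$. Hence the system is nonsingular. ∎

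The *worth* $v_C^{\mathcal P}$ is the equilibrium utility of $C$ in $\mathcal P$. The worths in a partition sum to $x(J)-|p-\mathbf 1|^2$, and the GC earns $x(J)$.

## 3 SC with One United Echelon

As a benchmark, suppose that one coalition contains an entire echelon. Define
$$f(X)=|P_X\mathbf 1|^2=x_X^\top B_X^{-1}x_X .$$

**Lemma 3.** *Let $K$ be a set of firms from one echelon, with product set $X$. The worths in $\{K,\mathcal N\setminus K\}$ are:*

| | $K$ | $\mathcal N\setminus K$ |
|---|---|---|
| $K$ consists of manufacturers | $\frac14f(X)$ | $x(J)-\frac12f(X)$ |
| $K$ consists of suppliers | $\frac12f(X)$ | $x(J)-\frac34f(X)$ |

*If the other echelon has a single firm, $K$ earns at least this amount in every partition containing $K$.*

*Proof.* Let a coalition $L$, with margins $c$, contain the whole other echelon. The remaining coalitions have disjoint product sets $X$. Let $Y$ be their union.

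If they consist of manufacturers, $L$ earns $\langle c,\Gamma(2\mathbf 1-c)\rangle$, which is maximal at $c=\mathbf 1$. Let $t$ be their margins. If they consist of suppliers, write their margins as $2t$. Then $L$ chooses $c=\mathbf 1-t$, and $\Gamma$ halves vectors supported on $Y$.

In both cases $D=x-Bt$, and (2) or (3) gives
$$2B_Xt_X=x+Et_{Y\setminus X}\quad\text{on each }X .$$
The matrix of this system has the properties in A.1. So $t\ge0$, $D>0$ and $|t_X|^2\ge f(X)/4$.

The coalition with products $X$ earns $|t_X|^2$ in the first case and $2|t_X|^2$ in the second. The coalition $L$ earns $x(J)-x^\top t$ and $|\mathbf 1-t|^2$, respectively. If $Y=X$, then $t=P_X\mathbf 1/2$, which gives the table. ∎

## 4 Partition Form Games

We use the stability notion of Wadhwa et al. (2024). A *configuration* $(\mathcal P,y)$ is a partition together with payoffs such that $y(C)=v_C^{\mathcal P}$ for all $C\in\mathcal P$.

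**Definition 1 (Stability).** The pessimal worth of $C$ is $v_C^{pa}=\min_{\mathcal P'\ni C}v_C^{\mathcal P'}$. A configuration $(\mathcal P,y)$ is stable if $y(C)\ge v_C^{pa}$ for every $C\notin\mathcal P$. A partition is stable if it belongs to a stable configuration.

The inequality holds automatically for $C\in\mathcal P$, and no partition earns more than the GC. So every stable payoff vector lies in the *core*,
$$y(\mathcal N)=x(J),\qquad y(C)\ge v_C^{pa}\ \text{ for all }C.$$
Conversely, every core vector makes the GC stable. Thus some partition is stable if and only if the GC is.

**Theorem 1 [Instability].** *In any network, the manufacturers' total payoff in a stable configuration lies in*
$$\Big[\ \tfrac14\sum_e(1+3\delta_e)x_e,\ \ \tfrac12\sum_e(1-\beta_e)x_e\ \Big]. \tag{4}$$
*In particular, no partition is stable if $\sum_e\Lambda_ex_e>x(J)$.*

*Proof.* Only one partition contains $\mathcal N\setminus\{i\}$. By Lemma 3 and (1), a manufacturer $i$ receives at most
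$$\tfrac12f(J_i)=\tfrac12\sum_{e\in J_i}(1-\beta_e)x_e,$$
and a supplier $i$ receives at most
$$\tfrac34f(J_i)=\tfrac34\sum_{e\in J_i}(1-\delta_e)x_e.$$
Summing over each echelon and using $y(\mathcal N)=x(J)$ gives (4). This interval is empty when $\sum_e\Lambda_ex_e>x(J)$. ∎

**Theorem 2 [One-firm echelon].** *Suppose one echelon has a single firm. Put $\theta=2$ if it is a supplier and $\theta=3/2$ if it is a manufacturer. A stable partition exists if and only if*
$$f\Big(\bigcup_{i\in K}J_i\Big)\le\theta\sum_{i\in K}f(J_i) \tag{5}$$
*for every set $K$ of firms in the other echelon.*

*Fix $B$ in the original units. With one supplier, (5) holds for all $x>0$ if and only if the spectral radius of $(B+G)^{-1}G$ is at most $1/2$. With one manufacturer, the same is true with $(B+F)^{-1}F$ and $1/3$.*

*Proof.* Consider one supplier, and let $X$ be the product set of $K$. Lemma 3 requires $y(K)\ge f(X)/4$ and $y_i\le f(J_i)/2$, which gives (5).

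Conversely, pay each manufacturer $f(J_i)/2$ and give the supplier the rest. By (5), $K$ does not block. Since $f(X)\ge\sum_{i\in K}f(J_i)$, neither does $\mathcal N\setminus K$.

For the second claim, note that $f$ and the spectral radius $\rho$ do not depend on units. If $\rho\le1-1/\theta$, then $B+G\preceq\theta B$. Restricting to $X$ and inverting gives (5).

If $\rho>1-1/\theta$, take a Perron vector $u\ge0$ of $(B+G)^{-1}G$. Positive definiteness of $B$ gives $\rho<1$. Then $x=Bu=\frac{1-\rho}{\rho}Gu\ge0$ satisfies
$$\sum_if(J_i)=(1-\rho)f(J)>0.$$
So (5) fails at this $x$, and hence at nearby positive vectors.

With one manufacturer, use the second row of Lemma 3 and replace $G$ by $F$. ∎

**Remarks:** Take one supplier and two single-product manufacturers, with $B_{11}=B_{22}=\alpha$ and $B_{12}=-\varepsilon\alpha$ in the original units. Condition (5) reads
$$2\varepsilon x_1x_2\le(1-2\varepsilon^2)(x_1^2+x_2^2).$$
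It always holds for $\varepsilon\le1/2$ and never for $\varepsilon\ge1/\sqrt2$. In between, it requires sufficiently unequal markets. So the destabilizing effect of comparable manufacturers, found by Wadhwa et al. (2024), also occurs when the GC is efficient.

## 5 SC with Competition at Both Echelons

We now bound the pessimal worth of an arbitrary coalition $C$, under the following assumption.

**A.2** $\Lambda_e\le1$ for every product $e$.

The reference value is
$$\Phi(C)=x(T)-\tfrac12\sum_{e\in W}(1-\beta_e)x_e-\tfrac34\sum_{e\in R}(1-\delta_e)x_e .$$
It is the GC's profit on the products that $C$ handles, less a charge for each outside trading partner at the rates in the proof of Theorem 1. We consider two arrangements of the outsiders.

### 5.1 Merged Partition

Here all firms outside $C$ form one coalition.

**Lemma 4.** *Under A.2, in any network,*
$$v_C^{pa}\le\Phi(C)+\tfrac1{12}E(I,Z)-\tfrac13E(W,R).$$

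*Proof.* See Appendix B. ∎

We call the network **interlocked** if $E(I,Z)\le4E(W,R)$ for every coalition. This holds when an echelon has one firm, since $I$ or $Z$ is then empty.

It also holds when every supplier $s$ and manufacturer $i$ share exactly one product $(s,i)$, and
$$E_{(s,i),(s',i')}\le4E_{(s,i'),(s',i)}\qquad(s\ne s',\ i\ne i').$$
Indeed, exchanging the manufacturers maps $I\times Z$ bijectively onto $W\times R$. In particular, all-to-all networks that are symmetric within each echelon are interlocked.

### 5.2 Split Partition

Under single-sourcing, a supplier can leave together with its manufacturers and benefit from the high prices of merged rivals. So we let the outsiders compete. Each outside supplier joins those of its own manufacturers that are outside $C$. The remaining outside manufacturers, who sell the products in $W$, form one further coalition.

Define the transfers
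$$\tau_e=\tfrac14\sum_jF_{ej}(\delta_e-\delta_j).$$
They sum to zero, and they all vanish if $\delta$ is constant.

**Lemma 5.** *Under A.2 and single-sourcing, $v_C^{pa}\le\Phi(C)+\tau(T)$.*

*Proof.* See Appendix C. ∎

## 6 Stability Results

**Theorem 3 [Stability].** *Assume A.2 and one of the following:*

*i) The network is interlocked.*

*ii) The network is single-sourcing, and every manufacturer $i$ satisfies*
$$\sum_{e\in J_i}(\Lambda_ex_e+4\tau_e)\le x(J_i). \tag{6}$$

*Then the GC is stable. Further, every number in (4) is the manufacturers' total payoff in some stable configuration.*

*Proof.* In case i), replace $\tau$ by zero. In both cases, Lemmas 4 and 5 give $v_C^{pa}\le\Phi(C)+\tau(T)$.

For each link $L$, choose a number $u_L$ with
$$\tfrac14\sum_{e\in L}(1+3\delta_e)x_e+\tau(L)\ \le\ u_L\ \le\ \tfrac12\sum_{e\in L}(1-\beta_e)x_e .$$
This is possible by A.2 in case i). In case ii) the links are the manufacturers' product sets, and it is possible by (6).

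Pay $u_L$ to the manufacturer of $L$ and $(x+\tau)(L)-u_L$ to its supplier. The payments sum to $x(J)$. Each of $I,W,R,Z$ is a union of links, so
$$y(C)=(x+\tau)(T)-\sum_{L\subseteq W}u_L-\sum_{L\subseteq R}\big[(x+\tau)(L)-u_L\big]\ \ge\ \Phi(C)+\tau(T).$$
Hence $y$ is in the core. As the $u_L$ vary, their sum covers (4). ∎

**Corollary 1 [Diversion threshold].** *Let the network be single-sourcing or interlocked, and let all products have the same ratios $\beta$ and $\delta$. A stable partition exists if and only if*
$$2\beta+3\delta\le1 .$$
*In that case the GC is stable, and the manufacturers' stable shares of total profit form exactly the interval $\big[\frac{1+3\delta}4,\frac{1-\beta}2\big]$.*

*Proof.* Here $\tau=0$. Apply Theorems 1 and 3. ∎

**Corollary 2.** *In a single-sourcing network, the GC is stable if $\Lambda_e\le8/9$ for all $e$.*

*Proof.* We have $F\le G$ and $4\delta_e+\beta_e\le\Lambda_e\le1$. By (1) and the symmetry of $B+G$, each manufacturer $i$ satisfies
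$$4\tau(J_i)\le\tfrac14\sum_{e\in J_i}(1-\beta_e)(G\mathbf 1)_e=\tfrac14\sum_{e\in J_i}\beta_ex_e\le\tfrac18\sum_{e\in J_i}\Lambda_ex_e .$$
So (6) holds. ∎

**Remarks:** Consider $n\ge2$ products with $D_e=\bar d-p_e+\frac{\varepsilon}{n-1}\sum_{j\ne e}p_j$, where $0\le\varepsilon<1$. An echelon whose firms have $\ell$ products each has diversion ratio
$$\frac{(n-\ell)\varepsilon}{n-1-(\ell-1)\varepsilon}.$$
Corollary 1 then gives the following thresholds.

| Network | A stable partition exists iff |
|---|---|
| one supplier, $n$ manufacturers | $\varepsilon\le1/2$ |
| $n$ suppliers, one manufacturer | $\varepsilon\le1/3$ |
| two suppliers, each serving both of two manufacturers ($n=4$) | $\varepsilon\le3/11$ |
| $n$ separate supplier–manufacturer chains | $\varepsilon\le1/5$ |

**The transfers in (6) cannot be omitted.** Take two single-product chains with $x_1=1-d$ and $E_{12}=d\in(0,1)$, and let $x_2\to\infty$. Then $\Lambda_1=5d$ and $\Lambda_2\to0$.

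Let the first chain operate as one coalition. The first-order conditions give $p_2\to1$ if the second chain is integrated, and $p_2\to3/2$ otherwise. In the limit the first chain earns $(x_1+dp_2/2)^2$, so its pessimal worth tends to $(1-d/2)^2$.

By the proof of Theorem 1, its two members together receive at most $\frac54(1-d)^2$. So for large $x_2$, no partition is stable if
$$d>(3-\sqrt5)/4\approx0.191,$$
although A.2 holds up to $d=0.2$.

For the first manufacturer, (6) reads $4d^2-6d+1+d\delta_2\ge0$. This holds for $d\le(3-\sqrt5)/4$, and the second manufacturer's condition holds for large $x_2$. Thus (6) gives the exact limiting boundary in this very unequal market.

## 7 Conclusions

In the linear model studied here, the index $2\beta+3\delta$ decides stability in single-sourcing and interlocked networks with equal diversion ratios. Above the threshold no partition is stable, although the GC is efficient. Diversion between suppliers weighs more heavily than diversion between manufacturers. In every network, a stable agreement gives the manufacturers between a quarter and a half of the profit.

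Some questions remain open. With unequal ratios and competition at both echelons, our necessary and sufficient conditions need not coincide. Theorem 3 does not cover networks that are neither single-sourcing nor interlocked. Nonlinear demand and exit decisions also need further work.

## Appendix A – Estimates Common to Both Partitions

Fix $C$ and assume A.2. For every product,
$$\beta_e+\delta_e\le\tfrac12,\qquad \delta_e\le\tfrac13,\qquad \min(\beta_e,\delta_e)\le\tfrac15 .$$
Note that $E=F$ between $A$ and $O$, and that $E=G$ between $I\cup R$ and $W\cup Z$.

Let $c$ be the margins of $C$. Let $b$ be the outsiders' first-stage margins, supported on $O$, and let $m$ be their second-stage margins, supported on $W$. Call $b$ *admissible* if $w\le b\le\mathbf 1$ on $O$. For admissible $b$, put
$$z=\mathbf 1-\tfrac12b,\qquad \eta=b-w_O,\qquad h=B_T^{-1}Ez_Z,$$
$$\hat c=P_Tz=z_T-h,\qquad \mu=P_Wz,\qquad \pi=P_W\mathbf 1 .$$
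On $O$ we have $\frac12\le z\le\frac23$ and $0\le\eta\le\delta$.

Lemma 1(a) gives $0\le h\le\frac23$. On any $X\subseteq T$ we have $B_Xh_X=E(z_Z+h_{T\setminus X})$. Taking $X=I\cup R$ and then $X=A$ in Lemma 1(b) gives
$$h\le\tfrac23\beta\ \text{ on }I\cup R,\qquad h\le\tfrac23\delta\ \text{ on }A,\qquad\text{so } h\le\tfrac13. \tag{7}$$

Since $E\le F+G$ between $W$ and $W^c$, Lemma 1 also gives, on $W$,
$$\tfrac12\le\mathbf 1-\beta-\delta\le\pi\le\mu=\pi+\tfrac12B_W^{-1}Fb\le\mathbf 1 .$$
Further, $|\pi|^2=x(W)-x^\top B_W^{-1}E\mathbf 1_{W^c}$, and $E\mathbf 1_{W^c}=G\mathbf 1_{W^c}+(E-G)\mathbf 1_Z$ on $W$. Therefore
$$|\mu|^2\ge|\pi|^2+\pi^\top Fb,\qquad |\pi|^2\ge\sum_{e\in W}(1-\beta_e)x_e-\pi^\top(E-G)\mathbf 1_Z. \tag{8}$$

Let $U=B_R^{-1}E_{RW}$ and $V=B_W^{-1}E_{WR}$. These matrices are non-negative, and their row sums are at most $1/5$ by Lemma 1(b). On vectors supported on $W$ we have $P_R=-U$. On vectors supported on $R$ we have $P_W=-V$.

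Finally, put $g=\pi$ in the merged partition and $g=\mu$ in the split partition.

**Lemma 6 [Best response].** *For admissible $b$, the best response of $C$ leads to*
$$c=\hat c-\mu+g+\lambda-\tfrac12V\lambda,\qquad m=2\mu-\tfrac32g+\tfrac34V\lambda,$$
*where $\lambda$ is supported on $R$ and $0\le\lambda\le\frac1{20}$. Further, $P_Wc=g-\frac32V\lambda$, demand is positive on $A$, and the utility of $C$ is at most*
$$|\hat c|^2-|\mu|^2+\tfrac12|g|^2. \tag{9}$$

*Proof.* For the coalition selling $W$, condition (2) is $P_W(2z-c-2m-b)=0$ in the merged partition and $P_W(2z-c-2m)=0$ in the split partition. Both say that $m=2\mu-g-\frac12P_Wc$.

Write $c=\hat c-\mu+g+\xi$, with $\xi$ supported on $T$. Expanding gives
$$\langle c,2z-c-m\rangle=|\hat c|^2-|\mu|^2+\tfrac12|g|^2-|\xi|^2+\tfrac12|P_W\xi|^2,$$
which proves (9).

Condition (2) for $C$ becomes
$$P_R\big(2\xi-\tfrac12P_W\xi+\tfrac12g\big)=0 .$$
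As the first-stage margins of $C$ vary, $\xi$ ranges over this affine space. Let $\lambda$ solve $8\lambda+UV\lambda=2Ug$. Then $\xi=\lambda+\frac12P_W\lambda$ lies in the space.

For any direction $\dot\xi$ in the space, the derivative of the utility at this $\xi$ is
$$-\langle2\xi-P_W\xi,\dot\xi\rangle=-\langle\lambda,\,2\dot\xi-\tfrac12P_W\dot\xi\rangle=0 .$$
By concavity $\xi$ is optimal, and the stated formulas follow.

The equation for $\lambda$ gives $\|\lambda\|_\infty\le\frac{2/5}{8-1/25}<1$. As $g\ge\frac12$, we get $\lambda=U(g/4-V\lambda/8)\ge0$, and then $\lambda\le Ug/4\le\frac1{20}$.

Lastly, $D=\frac12B_Wg+\frac34E\lambda>0$ on $W$. On $I$, we have $D=Bz+E(\mu-\frac12g+\frac14V\lambda+\lambda)\ge x$. ∎

**Lemma 7 [Pairwise accounting].** *For admissible $b$,*
$$|\hat c|^2\le x(T)-\tfrac34\sum_{e\in R}w_ex_e-\eta_R^\top Bz+\sum_{e\in A,\,j\in Z}F_{ej}\big(\delta_ez_j^2+b_j-1\big)-\tfrac19F(R,R)-\tfrac29F(R,Z).$$

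*Proof.* Replacing $b_R$ by $w_R$ changes $\hat c$ to $\hat c+\eta_R/2$, and
$$|\hat c|^2\le|\hat c+\eta_R/2|^2-\eta_R^\top Bz.$$
So we may assume $\eta_R=0$, which means $z_e=(1+\delta_e)/2$ on $R$.

Put $H=E-F$. From $\hat c=z_T-h$ and $B_Th=Ez_Z$ on $T$,
$$|\hat c|^2=z_T^\top Bz-z_T^\top Ez_Z+h^\top Ez_Z. \tag{10}$$
Here $Bz=x+\frac12Fb$ on $A$, and $Bz=\frac12(x+Fb+H\eta)$ on $R$.

Let $h'=B_T^{-1}(Fz_Z)_A$, so that $h'\le\frac23\delta$ by Lemma 1(b). The symmetry of $B_T^{-1}$ gives
$$h^\top Ez_Z=\sum_{A\times Z}F_{ej}h'_ez_j+\sum_{R\times Z}E_{ej}(h_e+h'_e)z_j .$$
The first sum is a symmetric quadratic form in $z_Z$ with non-negative coefficients. By $2z_jz_{j'}\le z_j^2+z_{j'}^2$ and Lemma 1(b), it is at most $\sum_{A\times Z}F_{ej}\delta_ez_j^2$.

For $e\in R$, (7) and A.2 give
$$t_e:=z_e-h_e-h'_e\ \ge\ \tfrac12(1+\delta_e)-\tfrac23(\beta_e+\delta_e)\ \ge\ \tfrac16(1+5\delta_e).$$

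On $R$ we also have $\frac12z_ex_e=(1-\frac34w_e)x_e-\frac12\delta_ex_e$. The identities $(B+F)w=x$ and $(B+F)\delta=F\mathbf 1$ yield
$$\sum_{e\in R}\delta_ex_e=\sum_{e\in R}w_e(F\mathbf 1)_e+\sum_{R\times Z}H_{ej}(\delta_j-\delta_e).$$

Substitute these relations into (10). Then $|\hat c|^2-x(T)+\frac34\sum_Rw_ex_e$ is at most a weighted sum over ordered pairs $(e,j)$, with the following coefficients. The row $R\times R$ uses the symmetry of $F$.

| Pairs | Weight | Coefficient |
|---|---|---|
| $A\times R$ | $F_{ej}$ | $\frac12w_j-\frac12w_j=0$ |
| $A\times Z$ | $F_{ej}$ | $\frac12b_j-z_j+\delta_ez_j^2=\delta_ez_j^2+b_j-1$ |
| $R\times R$ | $F_{ej}$ | $\frac12z_ew_j-\frac12w_j=-\frac14w_ew_j\le-\frac19$ |
| $R\times Z$ | $F_{ej}$ | $\frac12z_eb_j-\frac12w_e-t_ez_j\le-\frac13w_e\le-\frac29$ |
| $R\times Z$ | $H_{ej}$ | $\frac12z_e\eta_j-\frac12(\delta_j-\delta_e)-t_ez_j\le\frac12(\delta_e-t_e)\le0$ |

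Adding the rows proves the lemma. ∎

## Appendix B – Merged Partition

*Proof of Lemma 4.* We first show that the equilibrium $b$ is admissible.

Take any admissible $b$, let $C$ respond as in Lemma 6, and put
$$q=(\mathbf 1-c)_A=h_A+(\mu-\pi)+\tfrac12V\lambda\ge0 .$$
The vector $q-h_A$ is non-negative and supported on $W$. So, on $I$,
$$B_Aq\le B_Ah_A=F(z_Z+h_R)\le F\mathbf 1_O .$$
On $W$, the identity $P_W(\mathbf 1-c)=\frac32V\lambda$ gives
$$B_Aq=F\big(\mathbf 1_O-c_R+\tfrac32\lambda\big)\le F\mathbf 1_O,$$
because $c=z-h+\lambda\ge\frac16+\lambda$ on $R$. Lemma 1(b) now gives $q\le\delta$, that is, $w\le c\le\mathbf 1$ on $A$.

The same argument applies to $\mathcal N\setminus C$, with $(I,W,R,Z)$ replaced by $(Z,R,W,I)$. So the two best responses map the box $[w,\mathbf 1]$ of first-stage margins continuously into itself. By Brouwer's theorem and Lemma 2, the equilibrium lies in this box. Lemma 6, applied to both coalitions, shows that all demands are positive.

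Lemma 6 for $\mathcal N\setminus C$ also gives $B(b+m)\le x$ on $R$, and $m\le\frac23+\frac1{20}<1$. Hence $Bz\ge-\frac12E\mathbf 1_W$ on $R$, and
$$-\eta_R^\top Bz\le\tfrac12\sum_{W\times R}E_{ej}\eta_j .$$

The expression $\delta_ez_j^2+b_j-1$ is increasing in $b_j$, so it is at most $\delta_e/4\le1/12$. Combining (8), (9) and Lemma 7, the worth of $C$ is at most
$$\Phi(C)+\tfrac1{12}E(A,Z)-\sum_{W\times R}E_{ej}\big(\pi_eb_j-\tfrac12\eta_j\big)-\sum_{W\times Z}E_{ej}\pi_e\big(b_j-\tfrac12\big).$$
Here $\pi_eb_j-\frac12\eta_j\ge\frac12w_j\ge\frac13$ and $\pi_e(b_j-\frac12)\ge\frac1{12}$. The lemma follows. ∎

## Appendix C – Split Partition

*Proof of Lemma 5.* Under single-sourcing, Lemma 1 and A.2 give $\delta\le1/5$.

**Step 1: Prices.** Take an admissible $b$ and let $C$ respond as in Lemma 6. Then $m=\frac12\mu+\frac34V\lambda\in[0.25,0.51]$ on $W$. The total margins are
$$p=\begin{cases}1-h&\text{on }I,\\ 1-h+\frac12\mu+\frac14V\lambda&\text{on }W,\\ 1-h+\frac12b+\lambda&\text{on }R,\\ b&\text{on }Z.\end{cases}$$
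By (7), $\frac23\le p\le1.55$ everywhere. Also $p\le1$ on $I\cup Z$ and $p\ge1$ on $R$.

**Step 2: Pass-through.** Fix an outside supplier $s$. Put $R_s=R\cap J_s$, $Z_s=Z\cap J_s$ and
$$r=(\mathrm{Id}+P_R+P_W)^{-1}b_{J_s}.$$
Then $r=b_{J_s}$ outside $W\cup R$, and
$$2r_W=B_W^{-1}Er_{W^c},\qquad 2r_R=b_{R_s}+a,\quad\text{where } a=B_R^{-1}Er_{R^c}.$$
By Lemma 1(a), these equations define a sup-norm contraction that preserves the unit cube. Hence $r$ and $a$ have entries in $[0,1]$.

Since $r_I=0$, Lemma 1(b) gives $r_W\le\delta/2$. On $X=R\setminus J_s$ we have
$$B_Xa_X=E(a_{R_s}+r_{Z_s}+r_W)\le F\mathbf 1_{X^c},$$
so $r_X\le\delta/2$. Thus, outside $J_s$,
$$0\le r\le\tfrac1{10},\qquad 0\le p+r\le\mathbf 1+\tfrac23\mathbf 1_{W\cup R}. \tag{11}$$

**Step 3: The equilibrium is admissible.** By (3), the first-order condition of the coalition of $s$ is $\nu:=(D-Br)_{J_s}=0$.

On $R$, condition (2) gives $2D=2x-B(b+m)$, and the definition of $r$ gives $2Br=B(b_{J_s}+r_W)$. So $\nu$ vanishes on $R_s$ exactly when
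$$(B+F)b=x+\tfrac12F(b+m+r_W)\quad\text{on }R_s. \tag{12}$$
Since $p+r=2b$ on $Z_s$, the vector $B_{J_s}^{-1}\nu$ vanishes on $Z_s$ exactly when
$$b=w+\tfrac12(B+F)^{-1}F(p+r)\quad\text{on }Z_s. \tag{13}$$
Together, (12) and (13) give $\nu^\top B_{J_s}^{-1}\nu=0$. They are therefore equivalent to $\nu=0$.

For each $s$, define $b'$ by putting it on the left sides of (12) and (13), with the right sides evaluated at $b$. By (11), $w\le b'\le\mathbf 1$ on $Z_s$.

The right side of (12) lies between $x=(B+F)w$ and $x+F\mathbf 1=(B+F)\mathbf 1$. Since $B_{R_s}^{-1}\ge0$, it follows that $w\le b'\le\mathbf 1$ on $R_s$ as well.

By Brouwer's theorem, the map $b\mapsto b'$ has an admissible fixed point. By Lemma 2, this fixed point and the response of $C$ form the equilibrium.

At this equilibrium, $2D=x+\frac12F(b+m-r_W)$ on $R_s$, and $2D=2x+E(p-r)$ on $Z_s$. Both are positive, because $m\ge r_W$ and $p\ge r$.

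**Step 4: The worth of $C$.** Equation (12) gives, on $R_s$,
$$Bz=\tfrac12x+\tfrac14F(b-m-r_W)\ge-\tfrac14F\mathbf 1_W .$$
Under single-sourcing, $E=G$ between $W$ and $Z$. Using (8), $\pi\ge\frac12$ and $b_j-\eta_j=w_j\ge\frac45$, we obtain
$$-\eta_R^\top Bz-\tfrac12|\mu|^2\le-\tfrac12\sum_{e\in W}(1-\beta_e)x_e-\tfrac15F(W,O). \tag{14}$$

For $e\in A$ and $j\in Z$, we have $\delta_ez_j^2\le\frac14\delta_e(1+\delta_j)^2\le\frac14(\delta_e+\delta_j)$. Therefore
$$\delta_ez_j^2+b_j-1\le\tfrac14(\delta_e-\delta_j)+\big(\eta_j-\tfrac12\delta_j\big). \tag{15}$$

By (11) and (13), $\eta-\frac12\delta\le\frac13(B+F)^{-1}F\mathbf 1_{W\cup R}$ on $Z$. The matrix $B+F$ is symmetric, and $O$ is a union of its blocks. Hence
$$\sum_{A\times Z}F_{ej}\big(\eta_j-\tfrac12\delta_j\big)\le\tfrac13\sum_{j\in O}\delta_j(F\mathbf 1_{W\cup R})_j\le\tfrac1{15}\big[F(W,O)+F(R,R)+F(R,Z)\big]. \tag{16}$$

Transfers within $T$ cancel, so $\tau(T)=\frac14\sum_{T\times Z}F_{ej}(\delta_e-\delta_j)$. This gives
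$$\tfrac14\sum_{A\times Z}F_{ej}(\delta_e-\delta_j)\le\tau(T)+\tfrac1{20}F(R,Z). \tag{17}$$

Insert Lemma 7 and (14)–(17) into (9), with $g=\mu$. The worth of $C$ is at most
$$\Phi(C)+\tau(T)-\big(\tfrac15-\tfrac1{15}\big)F(W,O)-\big(\tfrac19-\tfrac1{15}\big)F(R,R)-\big(\tfrac29-\tfrac1{15}-\tfrac1{20}\big)F(R,Z).$$
All three bracketed constants are positive, which proves the lemma. ∎
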